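\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Sonnenschein--Mantel--Debreu Theorem and a Converse to the Existence Result for Dynamic User Equilibrium with Elastic Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This paper determines how travel cost can depend on travel demand in {\it dynamic user equilibrium} (DUE) with route and departure time choice. We consider networks of Vickrey bottlenecks in which $n$ origin-destination pairs have variable demands, the other pairs have fixed demands, and all travelers share the standard linear penalties for early and late arrival. We prove that every positive piecewise linear map is exactly the equilibrium cost map of such a network, with a unique DUE at every demand vector. We then characterize the multivalued relations between demand and cost. A compact polyhedron is such a relation if and only if it satisfies a topological condition derived from Brouwer's theorem; for $n=1$, if and only if it contains a path from zero demand to maximal demand. The fixed point argument behind the existence of DUE with elastic demand (E-DUE) therefore exhausts the general restrictions on this relation. In particular, under linear demand the equilibrium demands may form any nonempty compact polyhedron, and a unique E-DUE may respond to a toll in any piecewise linear way.

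\medskip

\noindent \textbf{Keywords:} \textit{dynamic user equilibrium; elastic demand; bottleneck model; supply curve; monotonicity; uniqueness}
\end{abstract}

\section{Introduction}

This paper studies the elastic demand version of the dynamic user equilibrium of \cite{Friesz1993}, in the form given by \cite{HFY}. Our aim is to find all the restrictions that this model places on the relation between the number of travelers and the cost that they pay.

\subsection{Introductory remarks on demand and supply}

\cite{HFY} express E-DUE as a variational inequality in two unknowns: an infinite-dimensional vector $h$ of departure rates and a finite-dimensional vector $Q$ of demands. Solving first for $h$ with $Q$ held fixed yields a vector $v$ of equilibrium costs. We call the set of all pairs $(Q,v)$ obtained in this way the {\it supply set} of the network. An E-DUE is a point where the supply set meets the demand function. The supply set thus governs
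\begin{itemize}
\item[(i)] the existence and uniqueness of equilibrium demands;
\item[(ii)] the convergence of schemes that alternate between assignment and demand updates, in the spirit of the day-to-day demand evolution of \cite{FKKR}; and
\item[(iii)] the response of traffic to flat tolls and to shifts in demand.
\end{itemize}

\subsection{Some history of network supply curves}

In a static network with separable nondecreasing link costs, $v$ is the gradient of a convex function of $Q$ \citep{BMW, CDS}. This remains true when some of the demands are held fixed, and it is the source of the classical answers to (i)--(iii). For the single bottleneck of \cite{Vickrey}, \cite{ADL} show that $v$ is an increasing affine function of $Q$, so that static reasoning applies to the dynamic model. Whether the supply curve of a road can bend backward has been debated since \cite{Walters}, usually in connection with a loss of throughput at high density \citep{SC}.

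For dynamic networks, the known departures from static behavior are particular examples. \cite{MS} show that the path delay operator need not be monotone. \cite{Iryo} finds multiple route choice equilibria. \cite{FOV} show that macroscopic hypercongestion can arise in a network of Vickrey bottlenecks with departure time choice. On the positive side, \cite{HFY} address the existence of E-DUE through Brouwer's theorem, and close by asking for a form of monotonicity that would support computation. \cite{HFSL} prove the convergence of three algorithms under hypotheses of generalized monotonicity. To our knowledge, the possible supply sets have not been described before.

\subsection{Main results}

Theorem \ref{mapthm} shows that {\it every} positive piecewise linear map $Q\mapsto v$ on a cube is realized exactly by an acyclic network of Vickrey bottlenecks. Hence every positive continuous map is a uniform limit of realized ones. The network also carries background traffic with fixed demands. Background travelers choose routes and departure times like everyone else, and have the same schedule penalty. The fixed-demand equilibrium is unique for each $Q$, so the result does not depend on a selection among equilibria.

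Theorem \ref{setthm} treats multivalued supply. Every supply set satisfies one topological condition, which is what a proof of existence by Brouwer's theorem provides. Conversely, every compact polyhedron that satisfies it is a supply set. With one elastic pair, any polygonal curve from zero to maximal demand is a supply curve, however often it bends backward, although no link ever loses capacity. Corollaries \ref{setcor}--\ref{tollcor} draw the consequences for (i)--(iii).

The statements are modeled on the theorem of \cite{Son}, \cite{Mantel} and \cite{Debreu} on excess demand functions, and on its refinement by \cite{MC}. The idea of building an arithmetic circuit inside a game is familiar from \cite{DGP}. What is new is a circuit made of commuters. A bottleneck stores a number in the height of its rush-hour queue, and steady through traffic carries that number downstream as the timing of a change in flow rate. A chain of nested rush hours amplifies the number by any desired factor, and none of this affects the bottlenecks upstream.

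\subsection{Organization}

Section \ref{secbackground} fixes the model. Section \ref{seccircuit} constructs the circuits, and Section \ref{secmap} uses them to realize arbitrary cost maps. Section \ref{secset} characterizes supply sets. Section \ref{secconseq} treats uniqueness, computation and tolls. The proofs of three lemmas are deferred to the Appendix.

\section{Notation and essential background}\label{secbackground}

A {\it polyhedron} is a finite union of compact convex polytopes. A map is {\it piecewise linear} (PL) if it is continuous and is affine on each of finitely many polytopes covering its domain. We write $x^+=\max\{x,0\}$.

Throughout, $0<\beta<1$ and $\gamma>0$ are arbitrary but fixed. The schedule penalty is
$$
f(x)~=~\max\{-\beta x,\ \gamma x\},
$$
which satisfies assumption (A1) of \cite{HFY}. The function $\psi_T(s)=s+f(s-T)$ is increasing, with slopes $1-\beta$ and $1+\gamma$. We use the constants
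$$
\delta=\frac{\beta\gamma}{\beta+\gamma},\qquad \kappa=\frac{1+\gamma}{1-\beta},\qquad \rho=\frac{\delta}{2(1+\gamma)}.
$$
Note that the interval $\{f\le \ell\}$ has length $\ell/\delta$.

\subsection{Review on network loading with Vickrey bottlenecks}

A network is a finite directed graph. Each link consists of a positive free flow time followed by a first-in-first-out (FIFO) point queue with capacity $M>0$. If $U$ is the cumulative count of arrivals at the queue, a vehicle that reaches the queue at time $t$ leaves at time
\begin{equation}\label{queue}
\tau(t)~=~\sup_{s\le t}\Big\{s+\frac{U(t)-U(s)}{M}\Big\};
\end{equation}
see \cite{existence}. The outflow rate never exceeds $M$. No queue forms if $U'\le M$, and $\tau'=U'/M$ almost everywhere on $\{t:\tau(t)>t\}$.

Each origin-destination pair $w$ has a desired arrival time $T_w$ and may use the set $\mathcal P_w$ of all simple paths joining its ends. Let $h=(h_p)$ be a vector of nonnegative square-integrable departure rates with bounded support. Let $\tau_p(t)$ be the resulting arrival time of a vehicle that departs at time $t$ along $p\in\mathcal P_w$. The effective delay is the continuous function
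$$
\Psi_p(t,h)~=~\tau_p(t)-t+f\big(\tau_p(t)-T_w\big)~=~\psi_{T_w}\big(\tau_p(t)\big)-t .
$$
If the last link of $p$ has capacity $\mu$, then FIFO gives $\int_{t_1}^{t_2}h_p\le\mu\big(\tau_p(t_2)-\tau_p(t_1)\big)$ for $t_1<t_2$. Therefore
\begin{equation}\label{growth}
\Psi_p(t_2,h)-\Psi_p(t_1,h)~\ge~\frac{1-\beta}{\mu}\int_{t_1}^{t_2}h_p(t)\,dt-(t_2-t_1).
\end{equation}
This is the estimate by which \cite{HFY} bound path flows.

\subsection{Dynamic user equilibrium with fixed and elastic demands}

Let $v_w(h)$ be the minimum of $\Psi_p(t,h)$ over all $t$ and all $p\in\mathcal P_w$.

\begin{definition}{\bf (Fixed demand, F-DUE)}
A vector $h$ is an F-DUE with demands $(Q_w)$ if, for every $w$, we have $\sum_{p\in\mathcal P_w}\int h_p=Q_w$ and
$$
h_p(t)>0,\ p\in\mathcal P_w~\Longrightarrow~\Psi_p(t,h)=v_w(h)\qquad\hbox{for almost every }t .
$$
\end{definition}

Departure rates that agree almost everywhere are identified. The function $\Psi_p(\cdot,h)$ is differentiable almost everywhere, and its derivative vanishes at a minimum. By \eqref{growth}, every F-DUE thus satisfies
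\begin{equation}\label{ratebound}
h_p~\le~\mu/(1-\beta).
\end{equation}
A bound on total demand bounds all travel times. There is then a bounded interval outside which no departure is optimal, whatever $h$ is. The equilibria on any horizon $[t_0,t_f]$ containing this interval are the same as those on the real line. We always take the horizon to be this long.

We single out $n$ pairs $i=1,\dots,n$, called {\it elastic}, whose demands $Q$ range over a cube $B=[0,R]^n$. The remaining {\it background} pairs have fixed demands, which are part of the description of the network.

\begin{definition}{\bf (Supply set and E-DUE)}
The supply set is
$$
\Gamma=\Big\{\big(Q,\,v_1(h),\dots,v_n(h)\big):~Q\in B,\ h\hbox{ is an F-DUE with elastic demands }Q\Big\}.
$$
Given an inverse demand function $\Theta$, an E-DUE is an F-DUE whose elastic demands satisfy $v_i(h)\ge\Theta_i[Q]$ for all $i$, with equality whenever $Q_i>0$.
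\end{definition}

\section{Circuits made of bottlenecks}\label{seccircuit}

\subsection{Two elementary equilibria}

All background pairs in this section have the same desired arrival time $T_B$.

\begin{definition}{\bf (Cell)}
A cell with capacity $M$, center $\theta<T_B$ and local demand $N>0$ is a link of capacity $M$ with the following properties. It is the only link leaving its tail and the only link entering its head. The links entering its tail have total capacity less than $M/(1+\gamma)$. Exactly one pair, the {\it local pair}, originates at its tail. This pair has demand $N$ and its own destination, which is joined to the head of the cell by a link of capacity $M$ and free flow time $T_B-\theta$.
\end{definition}

For convenience we give cells zero free flow time. In a finished network, one may move a small free flow time from all the links entering a cell to the cell itself. This merely shifts the departures of the local pair.

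\begin{lemma}\label{celllemma}
Let $U$ be the cumulative count of the nonlocal vehicles entering a cell. Exactly one departure rate of the local pair is in equilibrium against $U$. Under it, a vehicle that leaves the cell at time $s$ has entered at time
\begin{equation}\label{tent}
s-\big(\ell-f(s-\theta)\big)^+ ,
\end{equation}
where $\ell$ is the unique positive root of
\begin{equation}\label{level}
\frac{M\ell}{\delta}-\Big[U\big(\theta+\ell/\gamma\big)-U\big(\theta-\ell/\beta\big)\Big]~=~N .
\end{equation}
The left side of \eqref{level} is strictly increasing in $\ell$, and $\ell\le(1+\gamma)\delta N/(\gamma M)$.
\end{lemma}

We call $\ell$ the {\it level} of the cell and $I(\ell)=[\theta-\ell/\beta,\ \theta+\ell/\gamma]$ its {\it busy period}. By \eqref{tent}, a cell multiplies the rate of a passing flow by $1-\beta$ or $1+\gamma$ during the busy period, and leaves the flow unchanged at other times.

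\begin{lemma}\label{privatelemma}
Suppose that the last link of a path $p\in\mathcal P_w$ has capacity $\mu$ and carries no flow other than $h_p$. Let $g(t)$ be the time at which a vehicle departing at $t$ reaches the last queue. For a number $c$, put
$$
\Phi(t)=\psi_{T_w}\big(g(t)\big)-t,\qquad \sigma(t)=\psi_{T_w}^{-1}(t+c).
$$
\begin{itemize}
\item[(i)] Suppose that $c=\min_t\Psi_p(t,h)$ and that $h_p=0$ on $\{\Psi_p>c\}$. Then $h_p=\mu\sigma'$ on $\{\Phi<c\}$ and $h_p=0$ on $\{\Phi>c\}$. A component $(t_1,t_2)$ of $\{\Phi<c\}$ carries $\mu\big(g(t_2)-g(t_1)\big)$ travelers.
\item[(ii)] Conversely, suppose that $\{\Phi<c\}$ is an interval, that $h_p=\mu\sigma'$ on it, and that $h_p=0$ elsewhere. Then $\Psi_p=c$ on this interval and $\Psi_p\ge c$ everywhere.
\end{itemize}
\end{lemma}

Both lemmas are proved in the Appendix. The function $\Phi$ is the cost of the trip without the last queue. For an isolated link with free flow time $F$ and demand $N$, Lemma \ref{privatelemma} gives the classical cost $F+\delta N/\mu$.

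\subsection{Streams and signals}

A {\it stream of rate $r$} is a background pair, with its own origin and destination, whose path crosses a sequence of cells. It has its own links from the origin to the first cell and between successive cells. These {\it connectors} have capacity $\kappa^2r$. Its last link, from the last cell to the destination, has capacity $(1+\gamma)r$. The first connector and the last link have free flow time $1$.

Section \ref{secmap} will show that a stream with a large demand departs at the constant rate $r$ for as long as it matters. Until then we study the {\it ideal loading}, defined by three rules:
\begin{itemize}
\item each stream departs at its constant rate at all times;
\item connectors have no queues;
\item each cell obeys \eqref{tent} and \eqref{level}, where $U$ counts the streams.
\end{itemize}
Certain cells $a$ receive an {\it extra load} $x_a$, which is added to the right side of \eqref{level}. For other cells $x_a=0$. Let $\mathbf x$ be the vector of extra loads.

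\begin{definition}{\bf (Corner)}
A cumulative count $U_{\mathbf x}$ has a corner at $t^*$ with slopes $r^->r^+>0$ and signal $J$ if $J$ is continuous, $J(0)=0$, and
\begin{equation}\label{corner}
U_{\mathbf x}(t)~=~A(\mathbf x)+\min\big\{r^-(t-t^*),\ r^+(t-t^*)+J(\mathbf x)\big\}
\end{equation}
for some function $A$, all $\mathbf x$ near $0$, and all $t$ in a fixed open interval around $t^*$. A flow of constant rate $r$ is called {\it steady}; for it we put $r^-=r^+=r$ and $J=0$.
\end{definition}

\begin{lemma}\label{signallemma}
Suppose that the streams $j$ entering a cell have total rate below $\rho$, and that each of them is steady or has a corner at a common time $t^*$. Give the cell the capacity
\begin{equation}\label{capacity}
M~=~\delta+\delta\sum_j\Big(\frac{r_j^-}{\beta}+\frac{r_j^+}{\gamma}\Big).
\end{equation}
Choose $\theta$ and $\ell_0>0$ so that $I(\ell_0)$ lies in all the intervals on which \eqref{corner} holds. Define $N>0$ by \eqref{level} with $\ell=\ell_0$ and $\mathbf x=0$. Write the level as $\ell_0+y(\mathbf x)$. The following hold for $\mathbf x$ near $0$.
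\begin{itemize}
\item[(a)] If $t^*$ is interior to $I(\ell_0)$, or if all streams are steady, then $y=x_a+\sum_jJ_j$.
\item[(b)] If $t^*$ is the right end of $I(\ell_0)$, exactly one stream has a corner, and there is no extra load, then $y=\min\{0,J\}$.
\item[(c)] In case (a), a stream that enters with a corner leaves with a corner inside $I(\ell_0)$, with slopes $\chi r^-,\chi r^+$ and signal $J+(r^--r^+)y$, provided that $t^*\ne\theta-\ell_0$. Here $\chi=1-\beta$ if $t^*<\theta-\ell_0$, and $\chi=1+\gamma$ if $t^*>\theta-\ell_0$.
\item[(d)] In cases (a) and (b), a steady stream of rate $r$ leaves with a corner at each end of $I(\ell_0)$. The left corner has slopes $r,\,(1-\beta)r$ and signal $-ry$. The right corner has slopes $(1+\gamma)r,\,r$ and signal $ry$.
\end{itemize}
\end{lemma}

\begin{proof}
The root of \eqref{level} is unique, so in (a) and (b) it suffices to exhibit a root with $y$ small. Subtract from \eqref{level} its value at $\mathbf x=0$, $y=0$. In case (a), the result is
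$$
\frac{My}{\delta}-\sum_j\Big(\frac{r_j^+y}{\gamma}+J_j+\frac{r_j^-y}{\beta}\Big)~=~x_a ,
$$
which by \eqref{capacity} is the claim. In case (b), the result is
$$
0~=~y+\frac{r^+y}{\gamma}-\min\Big\{\frac{r^-y}{\gamma},\ \frac{r^+y}{\gamma}+J\Big\}~=~\max\Big\{\Big(1-\frac{r^--r^+}{\gamma}\Big)y,\ y-J\Big\}.
$$
Since $r^-<\rho<\gamma$, the root is $\min\{0,J\}$.

By FIFO, the outgoing count of a stream at time $s$ is its incoming count at the time \eqref{tent}. For (c), let $s^*$ be the exit time that corresponds to $t^*$ when $\mathbf x=0$. Near $s^*$, the time \eqref{tent} equals $t^*+\chi(s-s^*)-y$. The outgoing count is therefore
$$
A-r^-y+\min\big\{\chi r^-(s-s^*),\ \chi r^+(s-s^*)+J+(r^--r^+)y\big\}.
$$
For (d), write $I(\ell_0)=[t_1,t_2]$. Up to a constant, the outgoing count is $r\min\{s,\ s-y-\beta(s-t_1)\}$ near $t_1$, and $r\min\{s-y+\gamma(s-t_2),\ s\}$ near $t_2$. These have the stated form.
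\end{proof}

The point $\theta-\ell_0$ is interior to $I(\ell_0)$ because $\beta<1$. Both values of $\chi$ are thus available, with arbitrarily short busy periods.

\subsection{Computing a piecewise linear map}

\begin{proposition}\label{circuitprop}
Let $G:B\to\R^n$ be PL. There is $\eta>0$ such that, for all large $\lambda$, some acyclic network of cells and streams with $n$ {\em input} cells and $n$ {\em output} cells has the following properties.
\begin{itemize}
\item[(i)] Every pair has exactly one path. Every cell has capacity at least $\delta$, and the links entering it have total capacity below $\rho$.
\item[(ii)] No input can be reached from another cell, no other cell can be reached from an output, and no stream crosses both an input and an output. Every route from an input to an output has free flow time greater than $3\lambda$.
\item[(iii)] Let $x,x'\in B$. In the ideal loading with extra loads $x_i$ at input $i$ and $x'_i$ at output $i$, the flow into each connector is at most its capacity. Vehicles that leave input $i$ and output $i$ at a time $s$ with $|s|\le\eta\lambda$ have waited there, respectively,
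\begin{equation}\label{waits}
(x_i-\gamma s)^+\qquad\hbox{and}\qquad\big(G_i(x)+x_i'+\beta s\big)^+ .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
{\it Step 1: an abstract circuit.} Each $G_i$ is a maximum of minima of finitely many affine functions \citep{Ovch}. Moreover $\min\{y,z\}=y+\min\{0,z-y\}$ and $\max\{y,z\}=y-\min\{0,y-z\}$. Hence $G$ is computed by a layered circuit of the following kind. Layer $0$ consists of gates with values $x_0,x_1,\dots,x_n$, where $x_0=1$ supplies the constants. Every other gate $a$ has parents $b$ in the preceding layer, with nonzero weights $\omega_{ab}$. Its value is either
$$
y_a=\sum_b\omega_{ab}\,y_b\qquad\hbox{or, with a single parent,}\qquad y_a=\min\{0,\ \omega_{ab}\,y_b\}.
$$
By adding layers and changing signs, we arrange that layer $1$ has the values $-x_0,\dots,-x_n$. We also arrange that the last layer is a later one, and consists of $n$ linear gates with one parent each and values $G_i(x)$.

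For now we treat $x_0$ as a variable, add $x_i'$ to the value of the $i$th last gate, and put $\mathbf x=(x_0,x,x')$. All gate values are positively homogeneous in $\mathbf x$.

\smallskip
{\it Step 2: wires.} Each gate becomes a cell. For each parent $b$ of each gate $a$ we create a stream, of a rate $r$ to be chosen. It crosses $b$, then $m$ new cells used by no other stream, and then $a$. We call the new cells {\it amplifiers}.

The stream is steady when it enters $b$. Of the two corners in Lemma \ref{signallemma}(d), we follow the left one if $\omega_{ab}<0$ and the right one if $\omega_{ab}>0$. Each amplifier will have this corner in the interior of its busy period. By parts (a) and (c) of the lemma, it multiplies the signal by $1+r^--r^+$.

At each amplifier we choose $\chi=1-\beta$ if $r^->r$, and $\chi=1+\gamma$ otherwise. Then $r^-$ stays in $[(1-\beta)r,\ (1+\gamma)r]$, while the ratio $r^+/r^-$ keeps its initial value, $1-\beta$ or $1/(1+\gamma)$. At the $k$th amplifier we thus have $r^--r^+=d_kr$, where $d_k$ does not depend on $r$ and
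$$
d_k~\ge~(1-\beta)\min\{\beta,\ \gamma/(1+\gamma)\}~>~0 .
$$
If the level of $b$ deviates by $y_b$, the signal delivered to $a$ is
\begin{equation}\label{gain}
\operatorname{sign}(\omega_{ab})\; r\prod_{k=1}^m(1+d_kr)\cdot y_b .
\end{equation}
Fix $r_0>0$ so that $\kappa^2r_0$ times the number of streams is less than $\rho$. Choose $m$ so that $r_0\prod_{k\le m}(1+d_kr_0)\ge|\omega_{ab}|$. By continuity, some $r\in(0,r_0]$ makes \eqref{gain} exactly $\omega_{ab}y_b$.

All slopes are now determined, and we define all cell capacities by \eqref{capacity}. The capacity bounds in (i) follow. Streams join consecutive layers only, with at most one stream for each pair of gates. This gives acyclicity, uniqueness of paths, and the first sentence of (ii).

\smallskip
{\it Step 3: timing.} We place the cells one at a time in the direction of traffic, applying Lemma \ref{signallemma} to each. The cells of layer $0$ receive only steady streams. Give them the busy period $I(\ell_0)=[-4,0]$. The weights of layer $1$ are negative, so the corners that we follow leave these cells at time $-4$.

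We keep the busy periods of all later cells, except the outputs, before time $-3$. When such a cell is to be placed, the corners meant for it have left their previous cells before $-3$. Choose $t^*<-3$ later than all of these times. Choose the positive free flow times of the connectors so that all these corners arrive at $t^*$. Then choose a short enough busy period, which contains $t^*$
\begin{itemize}
\item in its interior, for a linear gate;
\item as its right end, for a gate $\min\{0,\cdot\}$;
\item in its interior and on the side that gives the chosen $\chi$, for an amplifier.
\end{itemize}
An output receives one corner. Give it a short busy period that {\it begins at time $0$}, and let the corner arrive at its midpoint. The last connector then has free flow time greater than $3$.

By Lemma \ref{signallemma} and \eqref{gain}, for $\mathbf x$ near $0$ the level of each gate cell deviates from its base value $\ell_0$ by the value of that gate. The deviations at the amplifiers are constant multiples of gate values.

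The hypothesis of the lemma on rates is maintained along the way. A stream leaves its first cell at rate at most $(1+\gamma)r$. An amplifier alters the stream only during the busy period, when the incoming rate is at most $r^-\le(1+\gamma)r$. So the rate on a connector never exceeds $(1+\gamma)^2r\le\kappa^2r$.

\smallskip
{\it Step 4: dilation.} Multiply by $\lambda$ all centers, all local demands, and the free flow times between cells. Keep the capacities and rates, and take $T_B$ later than all centers. Relations \eqref{tent} and \eqref{level} are homogeneous. The new levels for the loads $\mathbf x$ are therefore $\lambda$ times the old levels for $\mathbf x/\lambda$, and the bounds on rates carry over.

The deviations $y$ are positively homogeneous. For large $\lambda$, each level is thus exactly $\lambda\ell_0+y(\mathbf x)$ whenever $x_0=1$ and $x,x'\in B$. Absorb $x_0=1$ into the local demand of its cell, and call the other $n$ cells of layer $0$ the inputs. An input has center $-\lambda\ell_0/\gamma$ and an output has center $\lambda\ell_0/\beta$, each with its own $\ell_0$. Let $\eta\lambda$ be the smallest absolute value of these centers. Then \eqref{tent} gives \eqref{waits}.
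\end{proof}

\section{Every piecewise linear map is an equilibrium cost map}\label{secmap}

\begin{theorem}\label{mapthm}{\bf (Arbitrary cost maps)}
Let $V:B\to\R^n_{++}$ be PL. There is an acyclic network with $n$ elastic pairs such that, for every $Q\in B$, exactly one F-DUE exists, and its costs are
$$
v_i~=~V_i(Q),\qquad i=1,\dots,n .
$$
The elastic pairs share one desired arrival time $T_A$, and the background pairs share another, $T_B>T_A$.
\end{theorem}

\begin{proof}
Multiplying all capacities and flows by the same factor changes no cost. We may therefore rescale $Q$ and assume that $R$ is as small as we wish relative to $\min V_i$. Define $\mu=\rho/\kappa$, define $\delta_1$ by
$$
\frac1{\delta_1}=\frac1{\gamma(1-\beta)}+\frac1{\beta(1+\gamma)},
$$
and put
\begin{equation}\label{Zdef}
Z_i(Q)~=~\frac{V_i(Q)-(3+\gamma)\varepsilon-(1+\delta_1/\mu)\,Q_i}{1+\gamma}.
\end{equation}
Take $R$ and $\varepsilon>0$ so small that $Z_i>R+R/\mu$ on $B$. Apply Proposition \ref{circuitprop} to $G_i(Q)=Z_i(Q)-Q_i$, with $\lambda$ large and $T_B>\varepsilon$.

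Give elastic pair $i$ its own origin and destination, the desired arrival time $T_A=\varepsilon$, and three new links, each with free flow time $\varepsilon$:
\begin{itemize}
\item a link of capacity $\rho$ from its origin to input $i$;
\item a {\it shortcut} of capacity $\rho$ from input $i$ to output $i$;
\item a link of capacity $\mu$ from output $i$ to its destination.
\end{itemize}
The links entering a cell now have total capacity below $2\rho=\delta/(1+\gamma)$, so the cells remain cells. By Proposition \ref{circuitprop}(ii), the network remains acyclic, each background pair still has one path, and only pair $i$ can use shortcut $i$. The demands of the streams are chosen in Steps 2 and 3, independently of $Q$.

In Steps 1--4 we fix $Q\in B$ and an arbitrary F-DUE. Lemma \ref{celllemma} applies to every cell.

\smallskip
{\it Step 1: elastic pairs use their shortcuts.} Compare two paths of pair $i$ at the same departure time. The shortcut takes at most $\varepsilon+R/\rho$. Any other route from input $i$ to output $i$ takes more than $3\lambda$. The exit time of the output cell has slope at least $1/(1+\gamma)$ as a function of the entry time, and the wait on the last link is at most $R/\mu$. For large $\lambda$, the shortcut therefore gives a strictly earlier arrival and a strictly lower cost. In particular, each connector carries only its own stream.

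\smallskip
{\it Step 2: streams ignore the circuit.} Consider a stream with rate $r$, demand $N$, total free flow time $F$ and cost $c$. Its last link has capacity $(1+\gamma)r$, so by \eqref{ratebound} it departs at rate at most $\kappa r$. In this step, all bounds are independent of $Q$ and of the demands of the streams.

By Lemma \ref{celllemma}, all busy periods lie in a bounded interval. Outside it a cell leaves the stream unchanged, and inside it the outflow is at most the capacity of the cell. A connector has capacity $\kappa^2r>\kappa r$. Suppose that its inflow is bounded, and is at most $\kappa r$ outside a bounded interval. Then outside a larger bounded interval its queue is empty and its outflow is at most $\kappa r$. By induction along the path, the function $g$ of Lemma \ref{privatelemma} equals $t+F$ outside a bounded interval $K$. Hence
$$
\Phi(t)~=~\Phi_0(t)~:=~F+f(t+F-T_B)\qquad\hbox{for }t\notin K .
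$$
Since $g$ is monotone, both $\Phi$ and $\Phi_0$ are at most some constant $C$ on $K$.

All travelers of the stream have schedule penalty at most $c-F$, so they arrive within a period of length $(c-F)/\delta$. Therefore
\begin{equation}\label{streamcost}
c~\ge~F+\frac{\delta N}{(1+\gamma)r}.
\end{equation}
Choose $N$ so large that the right side exceeds $C$. Then $\{\Phi<c\}=\{\Phi_0<c\}$ and $\{\Phi>c\}=\{\Phi_0>c\}$. By Lemma \ref{privatelemma}(i), equality holds in \eqref{streamcost}, and the stream departs exactly as it would if its last link were the only bottleneck. In particular, it departs at rate $r$ throughout
\begin{equation}\label{steady}
\big[\,T_B-c,\ \ T_B-F+(c-F)/\gamma\,\big].
\end{equation}

\smallskip
{\it Step 3: the levels are ideal.} Consider the stream vehicles that meet a busy cell in the ideal loading for some $x,x'\in B$. Their departure times form a bounded set. Increase the demands of the streams until each interval \eqref{steady} contains this set.

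Let $x_i$ and $x_i'$ be the numbers of travelers of pair $i$ who enter input $i$ and output $i$, respectively, during the actual busy periods. Then $x,x'\in B$. We claim that every cell has its ideal level for these extra loads.

We use induction in the direction of traffic. Suppose that the claim holds upstream of a given cell. On the way to it, a stream has its ideal rates for departures in \eqref{steady}, and rates at most $\kappa r$ for other departures. So its connectors have no queues, and its vehicles follow their ideal trajectories. During the ideal busy period of the given cell, the streams therefore enter exactly as in the ideal loading.

Now let $U$ be the actual count of the streams alone, and add the extra load to the right side of \eqref{level}. Both the actual level and the ideal level solve this equation. Its root is unique, which proves the claim.

\smallskip
{\it Step 4: the cost of an elastic pair.} By \eqref{ratebound}, pair $i$ departs at rate at most $\mu/(1-\beta)$, and it leaves its input at rate at most $\kappa\mu=\rho$. Its first link and its shortcut thus have no queues. Put
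$$
z~=~G_i(x)+x_i'~\ge~Z_i(x)-R~>~R/\mu .
$$
Label a trip by the time $s$ at which it leaves the output. This is a strictly increasing function of the departure time, and $g=s+\varepsilon$. For $|s|\le\eta\lambda/2$ and large $\lambda$, formula \eqref{waits} shows that the trip left the input at time $\hat s=s-(z+\beta s)^+-\varepsilon$, and that
$$
\Phi~=~3\varepsilon+(z+\beta s)^++(x_i-\gamma\hat s)^++f(s).
$$
This is convex in $s$, because $\hat s$ is concave. For $|s|\le R/\mu$ we have $z+\beta s>0$ and $\hat s=(1-\beta)s-z-\varepsilon<0$. Both waits are then positive, and
\begin{equation}\label{vee}
\Phi~=~\Phi_*+\max\big\{-\gamma(1-\beta)s,\ \beta(1+\gamma)s\big\},\qquad \Phi_*=(3+\gamma)\varepsilon+(1+\gamma)z+x_i .
\end{equation}
For $|s|>\eta\lambda/2$ we have $\Phi\ge f(s)$, which exceeds all the values in \eqref{vee} when $\lambda$ is large.

Let $c_i=\Phi_*+\delta_1Q_i/\mu$. In the variable $s$, the set $\{\Phi\le c_i\}$ is an interval of length $Q_i/\mu$ that contains $0$. By Lemma \ref{privatelemma}(i), a cost above $c_i$ would produce more than $Q_i$ travelers. A cost below $c_i$ would produce fewer than $Q_i$ if $Q_i>0$, and would contradict $\Psi_p\ge\Phi\ge\Phi_*$ if $Q_i=0$. Hence $v_i=c_i$.

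Every traveler of pair $i$ has $|s|\le R/\mu$, and so waits at both cells. Therefore $x_i=x_i'=Q_i$. This holds for all $i$, so $z=Z_i(Q)$, and \eqref{Zdef} gives $v_i=V_i(Q)$.

The departure rates of the streams and of the elastic pairs are now determined by $Q$. Those of the local pairs are determined in turn by Lemma \ref{celllemma}. Thus there is at most one F-DUE.

\smallskip
{\it Step 5: existence.} Give the streams the departure rates of Step 2. Give the elastic pairs those of Step 4, computed from the ideal delays with $x=x'=Q$. Give each local pair, in the direction of traffic, its equilibrium rate from Lemma \ref{celllemma}.

Under the ideal delays, all $Q_i$ travelers of pair $i$ enter input $i$ and output $i$ during the ideal busy periods. By the induction of Step 3, the ideal level therefore solves \eqref{level} at each cell, and is the actual level. The functions $\Phi$ are then as described in Steps 2 and 4. Lemma \ref{privatelemma}(ii) and the comparison in Step 1 show that the streams and the elastic pairs are in equilibrium as well.
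\end{proof}

\begin{remark}
A single desired arrival time costs only an additive constant. If we lengthen the last link of each elastic pair by $T_B-T_A$ and give every pair the desired arrival time $T_B$, the costs become $V_i(Q)+T_B-T_A$.
\end{remark}

\begin{remark}
The background may also have strictly decreasing linear demand. Fix a small $e>0$. Give each local pair the demand $N-e\ell$, where $\ell$ is its cost net of free flow time, and lower the capacity of its cell by $\delta e$. Equation \eqref{level} is unchanged. Give each stream the demand $N-e(c-F)$. Its cost in Step 2 becomes $F+N/\big(e+(1+\gamma)r/\delta\big)$, which is still as large as we wish. The rest of the proof is the same.
\end{remark}

\section{Characterization of supply sets}\label{secset}

When the F-DUE is not unique, the supply set need not be a graph. The following condition makes no reference to traffic. It says that Brouwer's theorem, applied with $Q$ as a parameter, produces points arbitrarily close to $\Gamma$.

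\begin{definition}\label{brouwerdef}{\bf (Brouwer set)}
A compact set $\Gamma\subset B\times\R^n_{++}$ is a Brouwer set if, for every $\varepsilon>0$, there are a finite-dimensional cube $Y$ and continuous maps $S:B\times Y\to Y$ and $W:B\times Y\to\R^n$ such that
$$
S(Q,y)=y~\Longrightarrow~\operatorname{dist}\big((Q,W(Q,y)),\ \Gamma\big)<\varepsilon .
$$
\end{definition}

A Brouwer set contains a point with $Q=D(v)$ for every continuous demand function $D:\R^n\to B$. Indeed, take a fixed point of $(Q,y)\mapsto\big(D(W(Q,y)),S(Q,y)\big)$ and let $\varepsilon\to0$. Part (i) below thus yields the existence of E-DUE, and part (ii) is its converse.

\begin{theorem}\label{setthm}{\bf (Supply sets are the Brouwer sets)}
\begin{itemize}
\item[(i)] The supply set of every network is a Brouwer set.
\item[(ii)] Every polyhedral Brouwer set is the supply set of an acyclic network.
\end{itemize}
Consequently, a compact subset of $B\times\R^n_{++}$ is a Hausdorff limit of supply sets if and only if it is a Brouwer set.
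\end{theorem}

\begin{proof}
(i) [\emph{Necessity}] We adapt the piecewise constant approximation of \cite{HFY}. We use one published fact, the weak-strong continuity of network loading \citep{CCL}: in a network of Vickrey bottlenecks with positive free flow times, if $h^k\to h$ weakly in $L^2[t_0,t_f]$, then the path arrival times converge uniformly on $[t_0,t_f]$. The effective delays then converge uniformly too.

Choose $\mathcal M$ greater than the largest total demand and greater than $\max_aM_a/(1-\beta)$. By \eqref{ratebound}, every F-DUE is bounded by $\mathcal M$. The demand constraints and the conditions $\int(\Psi_p-v_w)h_p=0$ pass to weak limits. Hence the supply set $\Gamma$ is compact.

Take a horizon containing $[0,1]$ and so long that $\Psi_p(t_0,h)>\max_{[0,1]}\Psi_p(\cdot,h)$ for all $p$ and all $h$ that meet the demands for some $Q\in B$. Divide it into $k$ equal intervals. Let $Y_k$ be the cube of departure rates that are constant on each interval and have values in $[0,\mathcal M]$. Let $\Lambda_k(Q)\subset Y_k$ consist of those that meet the demands. This is a nonempty polytope that depends continuously on $Q$. Let $S_k(Q,h)$ be the $L^2$ projection of $h-\Psi(\cdot,h)$ onto $\Lambda_k(Q)$, and let $W(Q,h)$ be the vector of minimum costs of the elastic pairs on the horizon. Both maps are continuous.

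A fixed point $h$ of $S_k(Q,\cdot)$ minimizes $\langle\Psi(\cdot,h),\cdot\rangle$ over $\Lambda_k(Q)$. So each pair $w$ has a threshold $c_w$, between its smallest and largest cost, with the following property. For $p\in\mathcal P_w$, we have $h_p=\mathcal M$ on the intervals where the mean of $\Psi_p$ is below $c_w$, and $h_p=0$ where the mean is above $c_w$.

Suppose that Definition \ref{brouwerdef} fails for some $\varepsilon$. Then for each $k$ there is a fixed point $(Q^k,h^k)$ with $(Q^k,W(Q^k,h^k))$ at distance at least $\varepsilon$ from $\Gamma$. Pass to a subsequence along which $Q^k\to Q$, $h^k\to h$ weakly, and the thresholds converge. The limit $h$ meets the demands. By uniform convergence of the effective delays,
$$
h_p=\mathcal M\ \hbox{ on }\{\Psi_p<c_w\},\qquad h_p=0\ \hbox{ on }\{\Psi_p>c_w\}.
$$
The first set has measure less than $1$, by the choice of $\mathcal M$. It therefore misses a point of $[0,1]$, which gives $\Psi_p(t_0,h)>c_w$. If the set were nonempty, one of its components would begin at a point where $\Psi_p=c_w$. By \eqref{growth}, $\Psi_p$ would increase from there, which is impossible. So the set is empty and $h$ is an F-DUE. But then $(Q^k,W(Q^k,h^k))$ converges to a point of $\Gamma$, a contradiction.

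\smallskip
(ii) [\emph{Sufficiency}] Choose a box $X=B\times[c_0,c_1]^n$ containing $\Gamma$, with $0<c_0<c_1$. Lemma \ref{pllemma} of the Appendix gives a PL map $P:X\to X$ that sends each face of $X$ into itself and an open neighborhood of $\Gamma$ into $\Gamma$.

Take $S$ and $W$ from Definition \ref{brouwerdef}, and truncate $W$ to $[c_0,c_1]^n$. For small $\varepsilon$, the point $(Q,W(Q,y))$ lies in that neighborhood whenever $S(Q,y)=y$. By compactness, this remains true when $S$ and $W$ are replaced by sufficiently close PL interpolants, and we make this replacement. Write
$$
P\big(Q',W(Q',y)\big)~=~\big(P^1(Q',y),\ P^2(Q',y)\big)\in B\times[c_0,c_1]^n .
$$
For $Q\in B$ and $\xi=(Q',y,z)$ in the box $\Xi=B\times Y\times[c_0,c_1]^n$, define
$$
\Sigma^0(Q,\xi)~=~\Big(\Pi_B\big[Q'+Q-P^1(Q',y)\big],\ S(Q',y),\ P^2(Q',y)\Big),
$$
where $\Pi_B$ is the projection onto $B$.

Suppose that $\Sigma^0(Q,\xi)=\xi$. If $0<Q_i'<R$, then $Q_i=P_i^1$. If $Q_i'=0$, then $Q_i\le P^1_i=0$, because $P$ preserves faces. If $Q'_i=R$, then likewise $Q_i\ge P_i^1=R$. So $Q=P^1$ in all cases. Since also $S(Q',y)=y$ and $z=P^2$, we obtain $(Q,z)\in\Gamma$.

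Next we enlarge the set of fixed points by a device of \cite{Robbins}. Let $d$ be the distance from $(Q,z)$ to $\Gamma$ in the maximum norm; it is a PL function. Let $[\,\cdot\,]_d$ denote truncation of each coordinate to $[-d,d]$, and put
$$
\Sigma(Q,\xi)~=~\xi+\big[\Sigma^0(Q,\xi)-\xi\big]_d .
$$
This is a PL map into $\Xi$. It fixes $\xi$ exactly when $d=0$ or $\Sigma^0(Q,\xi)=\xi$, and the second case implies the first. Thus
\begin{equation}\label{exactfix}
\Sigma(Q,\xi)=\xi\quad\Longleftrightarrow\quad(Q,z)\in\Gamma .
\end{equation}

Identify $\Xi$ with $[0,R]^m$ by rescaling each coordinate, so that $z$ is an affine function of $\xi$. Apply Theorem \ref{mapthm} with $n+m$ elastic pairs, demands $(Q,\xi)$, and the positive PL costs
$$
V_i=z_i\quad(1\le i\le n),\qquad V_{n+j}=1+R-\Sigma_j(Q,\xi)\quad(1\le j\le m).
$$
We now turn the last $m$ pairs into background pairs, as in the excess demand transformation of \cite{Gartner}. Give pair $n+j$ the fixed demand $R$ and a bypass link from its origin to its destination, with free flow time $1$ and capacity $\delta$.

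Suppose that $\xi_j$ travelers of this pair use the old network. Equilibrium within the old network gives them the cost $V_{n+j}(Q,\xi)$, and equilibrium on the bypass gives the cost $1+R-\xi_j$. The choice between the two is in equilibrium exactly when
$$
\xi_j>0~\Longrightarrow~\Sigma_j\ge\xi_j,\qquad\qquad \xi_j<R~\Longrightarrow~\Sigma_j\le\xi_j .
$$
Since $0\le\Sigma_j\le R$, this means $\Sigma_j=\xi_j$. The F-DUE of the new network thus correspond to the solutions of \eqref{exactfix}, and the first $n$ pairs pay $z$. The supply set is $\Gamma$.

\smallskip
For the last assertion, Definition \ref{brouwerdef} is clearly preserved under Hausdorff limits. Conversely, a Brouwer set is contained in polyhedra arbitrarily close to it, and these are again Brouwer sets.
\end{proof}

\begin{corollary}\label{curvecor}{\bf (Supply curves)}
A polyhedron $\Gamma\subset[0,R]\times\R_{++}$ is the supply set of a network with one elastic pair if and only if it contains a path from the line $Q=0$ to the line $Q=R$.
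\end{corollary}

\begin{proof}
Given such a path $y\mapsto(A(y),W(y))$, $y\in[0,1]$, take $S(Q,y)=\Pi_{[0,1]}[y+Q-A(y)]$. Every fixed point has $Q=A(y)$, so $\Gamma$ is a Brouwer set.

The converse is a form of the continuation principle of \cite{Browder}. Suppose that there is no such path. Then $\Gamma$ splits into disjoint compact sets $\Gamma_0$ and $\Gamma_1$, where $\Gamma_0$ misses $Q=R$ and $\Gamma_1$ misses $Q=0$. Choose a continuous $D:\R^2\to[0,R]$ that equals $R$ near $\Gamma_0$ and $0$ near $\Gamma_1$. If $\Gamma$ were a Brouwer set, we could take a fixed point of $(Q,y)\mapsto\big(D(Q,W(Q,y)),S(Q,y)\big)$. It would give a point within $\varepsilon$ of $\Gamma_0$ with $Q=R$, or within $\varepsilon$ of $\Gamma_1$ with $Q=0$. Both are impossible for small $\varepsilon$.
\end{proof}

\section{Consequences for dynamic user equilibrium with elastic demand}\label{secconseq}

In this section the inverse demand is linear, separable and strictly decreasing:
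$$
\Theta_i[Q]~=~R-Q_i .
$$
Costs are positive, so every E-DUE has $Q\in B$. A static network would have a unique equilibrium demand. All the networks below come from Theorem \ref{mapthm}, and so have a unique F-DUE for every $Q\in B$.

Let $S:B\to[0,R)^n$ be any PL map, and realize the costs $V_i=R-S_i$. Then $S(Q)$ is the demand induced by the equilibrium costs at $Q$. The E-DUE conditions read $S_i(Q)\le Q_i$, with equality if $Q_i>0$. The E-DUE therefore correspond one-to-one to the fixed points of $S$.

\begin{corollary}\label{setcor}{\bf (Uniqueness)}
Every nonempty polyhedron $E\subset[0,R)^n$ is the set of E-DUE demands of some network.
\end{corollary}

\begin{proof}
Fix $e\in E$, and let $d$ be the distance from $Q$ to $E$ in the maximum norm. The map $S(Q)=Q+[e-Q]_d$ takes values in $[0,R)^n$, and its fixed point set is $E$.
\end{proof}

\begin{corollary}\label{msacor}{\bf (Computation)}
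There is a network with two elastic pairs and a unique E-DUE, with demand $Q^*$, for which the iteration
$$
Q^{k+1}~=~(1-\alpha_k)\,Q^k+\alpha_k\,S(Q^k)
$$
fails to converge to $Q^*$ for every $Q^0\in B\setminus\{Q^*\}$ and every sequence $\alpha_k\in[0,1]$.
\end{corollary}

\begin{proof}
Take $R=4$ and $Q^*=(2,2)$. Write $x=Q-Q^*$ and $x^\perp=(-x_2,x_1)$, and let $S(Q)=Q^*+[x+x^\perp]_1$. At a fixed point, $\langle x^\perp,u\rangle=\langle x^\perp,u-x\rangle\le0$ for all $u\in[-1,1]^2$, which forces $x=0$.

If $x\ne0$, then $\langle x,x+x^\perp\rangle>0$. In some coordinate, $x$ and $[x+x^\perp]_1$ are thus nonzero and have the same sign, so the next iterate is not $Q^*$. Near $Q^*$, each step multiplies $|x|$ by $\sqrt{1+\alpha_k^2}\ge1$. Convergence to $Q^*$ is therefore impossible.
\end{proof}

\begin{corollary}\label{tollcor}{\bf (Tolls)}
Let $\varphi:[0,1]\to(0,1)$ be PL. There is a network with two elastic pairs such that, for every flat toll $\pi\in[0,1]$ on pair $1$, the E-DUE is unique and has $Q_1=\varphi(\pi)$. In particular, the tolled traffic may increase strictly with the toll.
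\end{corollary}

\begin{proof}
Extend $\varphi$ continuously by constants, take $R=4$, and realize
$$
V_1=\max\{5-Q_1-Q_2,\ 1\},\qquad V_2=\max\{4+Q_1-Q_2-\varphi(Q_2-1),\ 1\}.
$$
The E-DUE conditions are $E_i\ge0$ and $Q_iE_i=0$, where
\begin{align*}
E_1&=V_1+\pi-\Theta_1=\max\{1+\pi-Q_2,\ Q_1+\pi-3\},\\
E_2&=V_2-\Theta_2=\max\{Q_1-\varphi(Q_2-1),\ Q_2-3\}.
\end{align*}
They hold at $Q=(\varphi(\pi),1+\pi)$. Consider any solution. If $Q_1=0$, then $E_1\ge0$ gives $Q_2\le2$, and so $E_2<0$. Hence $Q_1>0$ and $E_1=0$, which gives $Q_2\ge1+\pi>0$. Then $E_2=0$, so $Q_1<1$. Now $E_1=0$ forces $Q_2=1+\pi$, and $E_2=0$ forces $Q_1=\varphi(\pi)$.
\end{proof}

\begin{remark}
Let $\mathcal F(h,Q)=(\Psi(\cdot,h),-\Theta[Q])$ be the operator of \cite{HFY}. For any two F-DUE $X=(h,Q)$ and $X'=(h',Q')$ of a network from Theorem \ref{mapthm}, the equilibrium conditions give
$$
\langle\mathcal F(X),\,X'-X\rangle~\ge~\big(V(Q)-\Theta[Q]\big)\cdot(Q'-Q),
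$$
and the same with $X$ and $X'$ exchanged. Monotonicity, pseudomonotonicity and quasimonotonicity of $\mathcal F$ therefore pass to $V-\Theta$. Since $V$ is arbitrary, none of them holds in general, whatever strictly decreasing linear demand is prescribed.
\end{remark}

\section{Conclusion}

We have determined the polyhedral relations between demand and equilibrium cost that networks of Vickrey bottlenecks can produce, as well as the closure of the class of all such relations. The only restriction is the topological one that underlies existence. Any general theorem on the uniqueness, stability or comparative statics of equilibrium demands must thus make assumptions on the network, and a backward-bending supply curve is not by itself evidence of a loss of capacity.

Our networks are large, their paths cross many bottlenecks, and their background traffic is heavy. We make no claim about which supply curves are typical. We also leave open which relations occur when there is no background traffic, or when the number of bottlenecks on a path is bounded. These are natural settings in which to look for a form of monotonicity that does hold.

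\section{Appendix}

\begin{proof}[Proof of Lemma \ref{celllemma}]
The capacities of the entering links give $U'<M/(1+\gamma)$. The left side of \eqref{level} vanishes at $\ell=0$ and has slope at least $M\gamma/((1+\gamma)\delta)$. This proves the assertions about the root.

The link to the local destination never has a queue. Up to the constant $T_B-\theta$, the cost of a local departure at time $t$ is therefore $\psi_\theta(\tau(t))-t$, where $\tau$ is the exit time of the cell. For $\ell\ge0$ put
$$
\tau_\ell(t)~=~\max\big\{t,\ \psi_\theta^{-1}(t+\ell)\big\}.
$$
This function has slope at least $1/(1+\gamma)$, and its inverse is \eqref{tent}. It exceeds $t$ exactly on the interior of $I(\ell)$.

Consider a local equilibrium with cost $\ell$. Then $\tau\ge\tau_\ell$, with equality at all sufficiently early times. Suppose that $\tau>\tau_\ell$ on a maximal open interval. There the queue is positive and the cost exceeds $\ell$, so no local traveler departs. Hence $\tau'=U'/M<\tau_\ell'$ on the interval. This contradicts $\tau=\tau_\ell$ at its left end, so $\tau=\tau_\ell$ everywhere.

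Outside $I(\ell)$ the cost is $f(t-\theta)>\ell$, so the local rate is zero. On $I(\ell)$ the local rate is $M\tau_\ell'-U'$. Integrating it gives \eqref{level}, which determines $\ell$ and the local rate.

Conversely, for the root $\ell$ this rate is nonnegative and has integral $N$. The total inflow equals $M\tau_\ell'$ on $I(\ell)$ and is less than $M\tau_\ell'$ elsewhere. Each term in the supremum \eqref{queue} is thus at most $s+\tau_\ell(t)-\tau_\ell(s)\le\tau_\ell(t)$. Equality holds when $s$ is the left end of $I(\ell)$ if $t\in I(\ell)$, and when $s=t$ otherwise. So $\tau=\tau_\ell$, and the local pair is in equilibrium.
\end{proof}

\begin{proof}[Proof of Lemma \ref{privatelemma}]
Let $H$ be the cumulative count of departures on $p$. The map $g$ is continuous, nondecreasing and onto. By FIFO, $H(t)$ vehicles have reached the last queue by time $g(t)$. So \eqref{queue} becomes
\begin{equation}\label{lastqueue}
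\tau_p(t)~=~\sup_{t'\le t}\Big\{g(t')+\frac{H(t)-H(t')}{\mu}\Big\}.
\end{equation}
Note that $\Psi_p-c$ has the sign of $\tau_p-\sigma$, and that $\Phi-c$ has the sign of $g-\sigma$.

(i) We have $\tau_p\ge\max\{g,\sigma\}$, with equality at all sufficiently early times. Suppose that the inequality is strict on a maximal open interval with left end $t_1$. Nobody departs in this interval. For $t$ in it, \eqref{lastqueue} gives
$$
\tau_p(t)~=~\max\{\tau_p(t_1),\,g(t)\}~\le~\max\{\sigma(t),\,g(t)\},
$$
a contradiction. So $\tau_p=\max\{g,\sigma\}$.

On $\{\Phi>c\}$ we have $\Psi_p>c$, hence $h_p=0$. On $\{\Phi<c\}$ we have $\tau_p=\sigma>g$. By \eqref{lastqueue}, $\tau_p-H/\mu$ is the running maximum of $g-H/\mu$, so it is locally constant there. This gives $h_p=\mu\sigma'$. The count of travelers follows because $\sigma=g$ at both ends of a component.

(ii) Let $(t_1,t_2)=\{\Phi<c\}$ and let $t$ lie in this interval. For $t_1\le t'\le t$, the term in \eqref{lastqueue} is $g(t')+\sigma(t)-\sigma(t')\le\sigma(t)$, with equality at $t'=t_1$. The terms with $t'<t_1$ are no larger. So $\tau_p(t)=\sigma(t)$ and $\Psi_p(t,h)=c$. Outside the interval, $\Psi_p\ge\Phi\ge c$.
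\end{proof}

The last lemma is a standard construction of piecewise linear topology; see \cite{RS}.

\begin{lemma}\label{pllemma}
Let $\Gamma$ be a nonempty polyhedron in a box $X$. Some PL map $P:X\to X$ sends each face of $X$ into itself and a neighborhood of $\Gamma$ in $X$ into $\Gamma$.
\end{lemma}

\begin{proof}
Triangulate $X$ so that $\Gamma$ is a full subcomplex. This means that each simplex $\Delta$ meets $\Gamma$ in a face of $\Delta$ or not at all. Send the barycenter of $\Delta$ to the barycenter of $\Delta\cap\Gamma$ if this set is nonempty, and to itself otherwise. Extend affinely over the barycentric subdivision. Each $\Delta$ is mapped into itself, and hence so is each face of $X$.

A simplex of the subdivision is spanned by the barycenters of a chain $\Delta_0\subset\dots\subset\Delta_k$. If it meets $\Gamma$, then $\Delta_0\subset\Gamma$, so all its vertices are sent into the convex set $\Delta_k\cap\Gamma$. The simplices of the subdivision that meet $\Gamma$ cover a neighborhood of $\Gamma$.
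\end{proof}

\end{document}
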